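# A Short Proof That Pruning Tracks a Stopping Time Optimally

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stopping time $S\le\kappa$ is to be tracked by a stopping time $T$ based on noisy observations from a finite alphabet. Niesen and Tchamkerten showed that a tree pruning algorithm finds the entire optimal tradeoff between the reaction delay $\mathbb E(T-S)^+$ and the false-alarm probability $\mathbb P(T<S)$. We give a short, self-contained proof. Both costs are sums over the nodes at which $T$ continues, and one inequality between such sums compares the pruned tree with every competitor. The proof needs no backward induction, nesting lemma, or duality theorem. We also show that the algorithm can be run in time polynomial in $\kappa$ whenever the process is i.i.d. and $S$ is permutation invariant, without the earlier hypothesis on the trees it produces.

**Index Terms.** Optimal stopping, quickest detection, sequential analysis, tree pruning.

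## I. Problem Statement

Two observers watch the two components of a process $\{(X_i,Y_i)\}_{i\ge1}$ of known law. The first sees the $X_i$'s and stops at time $S$. The second knows the rule defining $S$ but sees only the $Y_i$'s. In the tracking stopping time (TST) problem of Niesen and Tchamkerten [1], the second observer looks for a stopping time (s.t.) $T$ of least reaction delay $\mathbb E(T-S)^+$ among those with false-alarm probability $\mathbb P(T<S)\le\alpha$. This least delay is denoted by $d(\alpha)$.

**Example 1. Change-Point Detection.** If $X_i$ indicates whether the law of the observations has changed by time $i$, and $S$ is the time of the change, one recovers the Bayesian problem studied by Shiryaev [2]. The TST problem is more general, since observations made before $S$ may help to predict $S$. ∎

The main result of [1] is its Theorem 4 together with Corollary 5. It concerns finite alphabets and $S\le\kappa$. Start from the tree of all observation sequences, and repeatedly cut the branches that save the most delay per unit of added false-alarm probability. The trees so obtained are the smallest minimizers of the Lagrangian, and they give all the break-points of $d(\alpha)$.

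The procedure comes from the pruning of classification trees by Breiman, Friedman, Olshen, and Stone [3], which Chou, Lookabaugh, and Gray [4] extended to more general pairs of costs. The shortest earlier treatment known to us is Ripley's [5, Section 7.2], for classification trees. Like [1], it solves the problem for a fixed multiplier by induction from the leaves, shows that the solutions are nested, and locates the multiplier at which the solution changes. To pass to $d(\alpha)$, [1] also invokes strong duality and a theorem on the extreme points of the set of randomized s.t.'s. We instead verify the output of the algorithm directly, in display (8) below. The ingredients of this verification are classical and are credited where they appear.

Section II expresses the two costs as sums over a tree. Section III proves the main result of [1] as Theorem 2, Theorem 3, and Corollary 4. Section IV, which that proof does not need, treats polynomial running time.

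## II. The Optimization Problem

Let the $X_i$'s and $Y_i$'s take values in finite alphabets $\mathcal X$ and $\mathcal Y$, with arbitrary joint law, and let $1\le S\le\kappa$. For $\alpha\in[0,1]$,
$$
d(\alpha)\triangleq\min\{\mathbb E(T-S)^+ : T\le\kappa,\ \mathbb P(T<S)\le\alpha\}.
$$
The s.t. $T$ may use private randomness. Thus $\mathbb P(T>n\mid S,Y^\kappa)=q(Y^n)$ for some function $q$, where $Y^n\triangleq(Y_1,\dots,Y_n)$. We allow $T=0$, which corresponds to the trivial tree of [1]. This does not change $d$, because raising $T$ from $0$ to $1$ increases neither cost.

Let $I^0$ be the set of words $y^n$ with $0\le n<\kappa$ and $\mathbb P(Y^n=y^n)>0$. It contains the empty word $\rho$. A *tree* is a subset $I\subseteq I^0$, possibly empty, that contains all prefixes of its members. It defines the s.t.
$$
T(I)\triangleq\min\{n\ge0:Y^n\notin I\}.
$$
We thus record a tree by its intermediate nodes and omit its leaves. Up to null events, every non-randomized s.t. bounded by $\kappa$ has this form. Define
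$$
u(y^n)\triangleq\mathbb P(Y^n=y^n,\,S=n+1),\qquad v(y^n)\triangleq\mathbb P(Y^n=y^n,\,S\le n),
$$
and let $u(A)$ and $v(A)$ be the sums of these numbers over a set $A$ of words.

The next lemma uses two standard devices: summing one-step increments of the cost (see, e.g., [6]), and describing a randomized rule by its survival probabilities (see, e.g., [7]).

**Lemma 1.** *For every tree $I$,*
$$
\mathbb P(T(I)<S)=1-u(I),\qquad \mathbb E(T(I)-S)^+=v(I).
$$
*The pair of costs of any randomized s.t. $T\le\kappa$ is a convex combination of such pairs.*

*Proof.* For any $T\le\kappa$,
$$
\begin{aligned}
\mathbb P(T\ge S)&=\sum_{n=0}^{\kappa-1}\mathbb P(T>n,\,S=n+1)=\sum_{y\in I^0}q(y)u(y),\\
\mathbb E(T-S)^+&=\sum_{n=0}^{\kappa-1}\mathbb P(T>n,\,S\le n)=\sum_{y\in I^0}q(y)v(y).
\end{aligned}
$$
For $T=T(I)$, the function $q$ is the indicator of $I$. In general, $q$ cannot increase when a word is extended. So, for $\xi$ uniform on $[0,1]$, the set $\{y\in I^0:q(y)>\xi\}$ is a random tree containing each $y$ with probability $q(y)$. Its average costs are those of $T$. ∎

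For $\lambda\in(0,\infty]$, define the *gain*
$$
w_\lambda(A)\triangleq u(A)-v(A)/\lambda .
$$
It is additive in $A$ and nondecreasing in $\lambda$. For finite $\lambda$, the Lagrangian $J_\lambda(T)\triangleq\mathbb E(T-S)^++\lambda\mathbb P(T<S)$ satisfies
$$
J_\lambda(T(I))=\lambda\big(1-w_\lambda(I)\big). \tag{1}
$$
Hence, by Lemma 1, a tree of largest gain minimizes $J_\lambda$ over all s.t.'s bounded by $\kappa$, randomized or not.

We write $I(\lambda)=I'$ to say that $I'$ maximizes $w_\lambda$ among the trees contained in $I$ and is contained in every other maximizer. The existence of such an $I'$ is not assumed.

## III. The Pruning Algorithm for Computing $d(\alpha)$

For $y$ in a tree $I$, the *branch* $I_y$ consists of $y$ and its extensions in $I$. Two branches of $I$ are nested or disjoint, so any union of branches is the disjoint union of the maximal ones among them. Set
$$
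g(y,I)\triangleq\frac{v(I_y)}{u(I_y)},\qquad G(I)\triangleq\max_{y\in I}g(y,I),
$$
with $g(y,I)\triangleq\infty$ if $u(I_y)=0$, and $G(\emptyset)\triangleq0$. For $\lambda\in(0,\infty]$, the definitions give
$$
g(y,I)<\lambda\iff w_\lambda(I_y)>0,\qquad g(y,I)=\lambda\implies w_\lambda(I_y)=0. \tag{2}
$$
If $K$ is any tree, then $I\setminus K$ is a union of branches of $I$, because extensions of a word outside $K$ are also outside $K$. Summing (2) over the maximal ones yields
$$
w_\lambda(I\setminus K)\ge0\ \text{ if }\lambda\ge G(I),\qquad\text{strictly if }\lambda>G(I)\text{ and }I\not\subseteq K. \tag{3}
$$

This already determines when a tree should be left unpruned, which is [1, Theorem 4].

**Theorem 2.** *For a nonempty tree $I$ and $\lambda\in(0,\infty]$, we have $I(\lambda)=I$ if and only if $\lambda>G(I)$. In particular, with $\inf\emptyset=\infty$,*
$$
\inf\{\lambda:I(\lambda)=I\}=\max_{y\in I}g(y,I).
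$$

*Proof.* If $\lambda>G(I)$, every tree $K\subsetneq I$ has strictly smaller gain than $I$, by (3). If $\lambda\le g(y,I)$ for some $y$, the smaller tree $I\setminus I_y$ has at least the gain of $I$, by (2). ∎

The algorithm of [1] reads as follows in our notation.

> **Algorithm.** Start from $I^0$ and $\lambda_0\triangleq\infty$. For $m=1,2,\dots$, compute $\lambda_m\triangleq G(I^{m-1})$. If $\lambda_m=0$, set $M\triangleq m-1$ and halt. Otherwise set
> $$
> B_m\triangleq\bigcup_{y\in I^{m-1}:\ g(y,I^{m-1})=\lambda_m}I^{m-1}_y,\qquad I^m\triangleq I^{m-1}\setminus B_m. \tag{4}
> $$
> Output the trees $I^m$ and their costs $\alpha_m\triangleq1-u(I^m)$ and $d_m\triangleq v(I^m)$, for $0\le m\le M$.

Each step needs only a bounded number of passes over the tree and removes at least one word. The running time is therefore $\exp(O(\kappa))$.

To prove optimality, we price each removed block $B_m$ at its own multiplier $\lambda_m$, where it exactly breaks even. This idea is borrowed from the prevailing charges in Weber's proof of the Gittins index theorem [8].

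**Theorem 3.** *We have $\lambda_1>\lambda_2>\dots>\lambda_{M+1}=0$. Moreover, $I^0(\lambda)=I^k$ whenever $0\le k\le M$ and $\lambda_{k+1}<\lambda\le\lambda_k$.*

*Proof.* Let $1\le m\le M$. The maximal branches in (4) partition $B_m$, and by (2) each has zero gain at $\lambda_m$. Thus
$$
w_{\lambda_m}(B_m)=0. \tag{5}
$$
If $y\in I^m$, then $g(y,I^{m-1})<\lambda_m$, and each of these branches lies inside $I^{m-1}_y$ or is disjoint from it. Therefore
$$
w_{\lambda_m}(I^m_y)=w_{\lambda_m}(I^{m-1}_y)>0. \tag{6}
$$
By (2), this shows that $\lambda_{m+1}<\lambda_m$.

Now let $K$ be any tree. Since $I^m\cup K$ is a tree and $B_m\setminus K=I^{m-1}\setminus(I^m\cup K)$, inequality (3) gives
$$
w_{\lambda_m}(B_m\setminus K)\ge0. \tag{7}
$$
The sets $I^k,B_1,\dots,B_k$ partition $I^0$. Using first $\lambda\le\lambda_m$ for $m\le k$, and then (5), we get
$$
\begin{aligned}
w_\lambda(I^k)-w_\lambda(K)
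&=w_\lambda(I^k\setminus K)-\sum_{m=1}^k w_\lambda(B_m\cap K)\\
&\ge w_\lambda(I^k\setminus K)-\sum_{m=1}^k w_{\lambda_m}(B_m\cap K)\\
&=w_\lambda(I^k\setminus K)+\sum_{m=1}^k w_{\lambda_m}(B_m\setminus K).
\end{aligned}\tag{8}
$$
The last sum is nonnegative by (7). The first term is zero if $I^k\subseteq K$, and otherwise it is positive by (3), since $\lambda>\lambda_{k+1}=G(I^k)$. So $I^k$ is a maximizer and lies in every other one. ∎

The tradeoff curve can now be read off.

**Corollary 4.** *We have $\alpha_0=0$, and also $\alpha_1=0$ if $\lambda_1=\infty$. For each $1\le m\le M$ with $\lambda_m<\infty$, we have $\alpha_{m-1}<\alpha_m$ and*
$$
d(\alpha)=d_m+\lambda_m(\alpha_m-\alpha),\qquad\alpha\in[\alpha_{m-1},\alpha_m].
$$
*This delay is attained by a random choice between $T(I^{m-1})$ and $T(I^m)$. On $[\alpha_M,1]$ we have $d(\alpha)=d_M=0$. Consequently, $\{(\alpha_m,d_m)\}_{m=1}^M$ are the break-points of $d$, where, as in [1], the first or last may lie at an end of $[0,1]$.*

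*Proof.* Since $T(I^0)=\kappa$ almost surely, $\alpha_0=0$. If $\lambda_1=\infty$, then $\alpha_1=u(B_1)=0$ by (5). If $\lambda_m<\infty$, the branches in (4) have positive $u$, so (5) gives
$$
\alpha_m-\alpha_{m-1}=u(B_m)>0,\qquad d_{m-1}-d_m=v(B_m)=\lambda_m(\alpha_m-\alpha_{m-1}). \tag{9}
$$
By Theorem 3, Lemma 1, and (1), the s.t. $T(I^m)$ minimizes $J_{\lambda_m}$. So every $T\le\kappa$ with $\mathbb P(T<S)\le\alpha$ satisfies
$$
\mathbb E(T-S)^+\ge J_{\lambda_m}(T)-\lambda_m\alpha\ge d_m+\lambda_m(\alpha_m-\alpha).
$$
For $\alpha\in[\alpha_{m-1},\alpha_m]$, the mixture of $T(I^{m-1})$ and $T(I^m)$ with false-alarm probability $\alpha$ achieves equality, by (9). Next, $G(I^M)=0$ forces $d_M=v(I^M)=0$, since $I^M$ is empty or is its own branch at $\rho$. Finally, the slopes of the linear pieces are distinct by Theorem 3. ∎

**Example 2.** Let the pairs $(X_i,Y_i)$ be i.i.d., with $Y_i$ a fair bit. Let $X_i=0$ when $Y_i=0$, and let $X_i$ be a fair bit when $Y_i=1$. Take $\kappa=3$ and $S=\min\{3,\inf\{i:X_i=1\}\}$. The weights are:

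| $y$ | $\rho$ | 0 | 1 | 00 | 01 | 10 | 11 |
|---|---|---|---|---|---|---|---|
| $16\,u(y)$ | 4 | 2 | 1 | 4 | 2 | 2 | 1 |
| $16\,v(y)$ | 0 | 0 | 4 | 0 | 2 | 2 | 3 |

The algorithm removes $B_1=\{11\}$, $B_2=\{1,10\}$, and $B_3=\{01\}$, at multipliers $3$, $2$, and $1$. The graph of $d$ joins $(0,\frac{11}{16})$, $(\frac1{16},\frac12)$, $(\frac14,\frac18)$, $(\frac38,0)$, and $(1,0)$. ∎

### A. Agreement with the Original Formulation

In [1], costs are attached to leaves through $a(y^n)=\mathbb P(Y^n=y^n,S>n)$ and $b(y^n)=\mathbb E[(n-S)^+;\,Y^n=y^n]$. Since
$$
u(y)=a(y)-\sum_{\gamma\in\mathcal Y}a(y\gamma),\qquad v(y)=\sum_{\gamma\in\mathcal Y}b(y\gamma)-b(y),
$$
the sums $v(I_y)$ and $u(I_y)$ telescope to the numerator and denominator of the ratio $g$ used there.

The sequences in [1] are defined by
$$
\lambda_m=\inf\{\lambda\le\lambda_{m-1}:I^{m-1}(\lambda)=I^{m-1}\},\qquad I^m=I^{m-1}(\lambda_m),
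$$
and the pruning formulas are then derived. By Theorems 2 and 3, the output of the algorithm satisfies these two relations, so the two definitions agree. Excluding $\lambda=0$ loses nothing, as the smallest minimizer of $J_0$ is always the empty tree.

One convention differs: [1] sets $0/0=0$, whereas we set $0/0=\infty$. Theorem 2 needs our choice in degenerate cases. For instance, if $S\equiv2$ and $I=\{\rho\}$, the ratio is $0/0$ and $I(\lambda)=\emptyset$ for all $\lambda$.

The algorithm is unaffected, because it never meets $0/0$. The branch of $I^0$ at $y^n$ has $u+v\ge\mathbb P(Y^n=y^n)>0$, and later branches have $u>0$ by (6). The words of probability zero, which [1] keeps, have ratio $0$ there and contribute to no sum. Both versions therefore return the same $\lambda_m$, $\alpha_m$, $d_m$ and, almost surely, the same s.t.'s.

## IV. Permutation Invariant Stopping Times

The *type* of a word is its vector of letter counts. The s.t. $S$ is *permutation invariant* if $\mathbb P(S\le n\mid X^\kappa,Y^\kappa)$ is a function $s$ of the type of $X^n$, for every $n\le\kappa$.

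For i.i.d. pairs and such an $S$, polynomial running time is proved in [1, Corollary 10] under the further hypothesis that every $I^m$ is closed under permutations of the positions in a word. That hypothesis can fail: in Example 2, the tree $I^2$ contains $01$ but not $10$. The next theorem dispenses with it.

The alphabets are fixed, and the input consists of the law $P$ of $(X_1,Y_1)$ and the table of $s$. We count arithmetic operations, comparisons, and table accesses. For a set $C$ of types, let $I[C]$ be the set of words all of whose prefixes, including $\rho$ and the word itself, have their type in $C$.

**Theorem 5.** *If the pairs $(X_i,Y_i)$ are i.i.d. and $S\le\kappa$ is permutation invariant, then each $I^m$ has the form $I[C^m]$. All the $C^m$, $\lambda_m$, $\alpha_m$, and $d_m$ can be computed in $O(\kappa^{|\mathcal X||\mathcal Y|}+\kappa^{2|\mathcal Y|})$ operations.*

The proof is given in the Appendix.

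## V. Remarks

The proof of Theorem 3 uses only that $u$ and $v$ are nonnegative weights on a finite tree. It therefore applies with any initial tree $I$ in place of $I^0$. In particular, $I(\lambda)$ exists and grows with $\lambda$. These two facts, which [1] establishes beforehand in its Lemmas 2 and 3, are here consequences of the theorem.

The computation (6) is familiar from the pruning literature [3], [5]. Partitions into blocks ordered by a ratio go back to the scheduling work of Horn [9] and Sidney [10]. Dose, Furini, and Locatelli [11] have recently used such blocks to describe the linear relaxation of the precedence constrained knapsack problem. By Lemma 1, the computation of $d(\alpha)$ is a problem of that kind. The implementation on types in Theorem 5 resembles the adaptive-greedy algorithms for bandit indices (see [12]).

## Appendix: Proof of Theorem 5

Let $e_\gamma$ be the type of the one-letter word $\gamma$, and let $y^n$ have type $t$, with $n\le\kappa$. Grouping the words $x^n$ by their joint type $N$ with $y^n$ gives
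$$
v(y^n)=\sum_N s(N_{\mathcal X})\prod_{\gamma\in\mathcal Y}\Bigg(t(\gamma)!\prod_{x\in\mathcal X}\frac{P(x,\gamma)^{N(x,\gamma)}}{N(x,\gamma)!}\Bigg).
$$
Here $N$ ranges over the joint types with $\mathcal Y$-marginal $t$, and $N_{\mathcal X}$ is the other marginal. So $v$ depends only on $t$, and for $n<\kappa$ so does
$$
u(t)=\sum_\gamma v(t+e_\gamma)-v(t).
$$
There are at most $(\kappa+1)^{|\mathcal X||\mathcal Y|}$ joint types. With powers and factorials tabulated, all weights are found in $O(\kappa^{|\mathcal X||\mathcal Y|})$ operations.

We have $I^0=I[C^0]$, where $C^0$ consists of the at most $\kappa^{|\mathcal Y|}$ types of length less than $\kappa$ and positive probability. Suppose that $I^{m-1}=I[C]$. For $t\in C$, in order of decreasing length, compute
$$
U(t)=u(t)+\sum_\gamma U(t+e_\gamma),\qquad V(t)=v(t)+\sum_\gamma V(t+e_\gamma),
$$
with $U=V=0$ outside $C$. If $y\in I[C]$ has type $t$, then $y\gamma\in I[C]$ exactly when $t+e_\gamma\in C$. Hence $u(I^{m-1}_y)=U(t)$ and $v(I^{m-1}_y)=V(t)$. This yields $g(y,I^{m-1})$ as a function of $t$, as well as $\alpha_{m-1}=1-U(0)$ and $d_{m-1}=V(0)$.

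The types that occur in $I[C]$ are those reachable from $0$ by steps $e_\gamma$ within $C$, and one forward pass finds them. The largest ratio among them is $\lambda_m$. If $\lambda_m>0$, delete from $C$ the reachable types attaining it, and call the result $C^m$. A word of $I^{m-1}$ survives (4) exactly when none of its prefixes has a deleted type, so $I^m=I[C^m]$.

Each iteration costs $O(\kappa^{|\mathcal Y|})$ operations, and each but the last deletes a type. This gives the stated bound. ∎

## References

[1] U. Niesen and A. Tchamkerten, "Tracking stopping times through noisy observations," *IEEE Trans. Inf. Theory*, vol. 55, no. 1, 2009. arXiv:math/0701261.

[2] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, pp. 22–46, 1963.

[3] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone, *Classification and Regression Trees*. Wadsworth, 1984.

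[4] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Optimal pruning with applications to tree-structured source coding and modeling," *IEEE Trans. Inf. Theory*, vol. 35, pp. 299–315, 1989.

[5] B. D. Ripley, *Pattern Recognition and Neural Networks*. Cambridge University Press, 1996.

[6] S. Christensen and A. Irle, "The monotone case approach for the solution of certain multidimensional optimal stopping problems," arXiv:1705.01763.

[7] A. Tajer, "Pollak's minimax quickest change detection: Non-asymptotic optimality," arXiv:2608.29491, 2026.

[8] R. Weber, "On the Gittins index for multiarmed bandits," *Ann. Appl. Probab.*, vol. 2, pp. 1024–1033, 1992.

[9] W. A. Horn, "Single-machine job sequencing with treelike precedence ordering and linear delay penalties," *SIAM J. Appl. Math.*, vol. 23, pp. 189–202, 1972.

[10] J. B. Sidney, "Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs," *Oper. Res.*, vol. 23, pp. 283–298, 1975.

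[11] V. Dose, F. Furini, and M. Locatelli, "Optimal macroitem sequences in the precedence constrained knapsack problem," preprint, Optimization Online, 2026.

[12] J. Niño-Mora, "A fast-pivoting algorithm for Whittle's restless bandit index," *Mathematics*, vol. 8, art. 2226, 2020. arXiv:2601.14819.
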